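\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}

\title{Oracle property of subgroup analysis via M-regression with arbitrarily many subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave pairwise fusion is supported by theorems which state that the oracle estimator is a local minimizer of the penalized loss. The available theorems need a small number of large subgroups. We prove this property for general convex losses and high-dimensional covariates when the subgroups have arbitrary sizes and their number $K$ may be proportional to the sample size $n$. With $q$ active covariates among $p$, the selection penalty only has to dominate $\sqrt{(q+K_*+\log p)/n}$. Here $K_*$ counts the exceptional subgroups, and it is zero if the errors have smooth densities and are identically distributed within each subgroup. For balanced subgroups, smooth errors and a Lipschitz loss, no minimal distance between the intercepts is needed when $K=o(n^{3/5})$, and beyond that point the critical distance is $(K/n)^2$. Lower bounds show that these rates cannot be improved under our assumptions.
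\end{abstract}

\section{Introduction}

A heterogeneous population need not split into a few large classes. It may contain many rare types and some subjects who resemble nobody else. A theory of subgroup analysis should therefore cover partitions with many small parts.

Ma and Huang (2017) give each subject its own intercept and apply a concave penalty to all pairwise differences. They show that the oracle least squares estimator is a local minimizer, under a condition on the smallest subgroup which implies $K=o\{(n/\log n)^{1/3}\}$. Zhang, Wang and Zhu (2019) treat median regression. Cheng and Feng (2020, Theorem 2) allow a general convex loss and add a penalty that selects $q$ out of $p$ covariates. They require $\max(K,q)=O(n^{c})$ for some $c<1/3$ and a selection penalty $\lambda_2\gg\sqrt{q(K+q)/n}$, and their eigenvalue condition in fact keeps $K$ bounded. The recent result of Xu, Li and Zheng (2026) for censored data also needs $K=o(n^{1/3})$.

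With small subgroups, even the oracle cannot estimate the intercepts consistently. Least squares removes them by centering, but a robust loss faces the incidental parameter problem of Neyman and Scott (1948). In panel quantile regression this problem is known to disappear when the errors are identically distributed within units. Graham, Hahn and Powell (2009) study two periods. Arellano, Higgins and Weidner (2026, Section 3.4) show that the profile score has mean zero for every panel length, and obtain root-$n$ consistency when the length and the dimension are fixed; see also Chiang and Wu (2026). We use the same mean-zero property.

In this paper, we bound the curvature and the fluctuations of the profile loss uniformly in the subgroup size, for general convex losses. This improves Theorem 2 of Cheng and Feng (2020) in three ways. First, $K$ may be of order $n$, and singletons, pairs and large subgroups may occur together. Second, the product $q(K+q)$ is replaced by the sum $q+K_*$, and any $q=o(n)$ is allowed for suitable designs. Third, the intercepts may be far closer to each other than their standard errors. We strengthen one assumption, a continuity condition on the errors, and show by an example that the earlier theorem needs a repair at that point.

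Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Model Setting}

Let $G_1,\dots,G_K$ be a partition of $\{1,\dots,n\}$, let $m_k=|G_k|$, and suppose that
\[
y_i=\alpha_{0,k}+x_i^T\beta_0+\eps_i,\qquad i\in G_k .
\]
The errors are independent. The partition and the covariates $x_i\in\R^p$ are deterministic, and all quantities may depend on $n$. The support $A$ of $\beta_0$ has $q$ elements. We write $X_j$ for the $j$th column of the design, $X_A$ for its active part, and $Z$ for the $n\times K$ matrix of subgroup indicators. The objective of Cheng and Feng (2020) is
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\rho(y_i-\mu_i-x_i^T\beta)+\sum_{i<j}P_{\lambda_1}(\mu_i-\mu_j)+\sum_{j=1}^pP_{\lambda_2}(\beta_j).
\end{equation}
Here $\rho$ is a fixed convex function with a unique minimum at zero, and $\psi$ is a selection of its subdifferential. Examples are the $L_1$, $L_2$, Huber and check losses. The penalty is SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) with a fixed parameter $\gamma>1$. Thus $P_\lambda$ is even and concave on $[0,\infty)$, $P_\lambda(0)=0$, $P_\lambda'(0+)=\lambda$, $P'_\lambda>0$ on $(0,\gamma\lambda)$, and $P_\lambda$ is constant on $[\gamma\lambda,\infty)$.

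The oracle estimator is
\begin{equation}\label{orc}
(\tilde\alpha,\tilde\beta_A)\in\mathop{\rm arg\,min}_{\alpha,\beta_A}\ \sum_{k=1}^K\sum_{i\in G_k}\rho(y_i-\alpha_k-x_{A,i}^T\beta_A),
\end{equation}
with $\tilde\mu=Z\tilde\alpha$ and $\tilde\beta_j=0$ for $j\notin A$. If there are several solutions, we take the $\tilde\beta_A$ of smallest norm and then the midpoint of the interval of solutions for each $\tilde\alpha_k$. By the optimality conditions there is an \emph{oracle score} $\tilde s\in\R^n$ with
\[
\tilde s_i\in\partial\rho(y_i-\tilde\mu_i-x_i^T\tilde\beta),\qquad Z^T\tilde s=0,\qquad X_A^T\tilde s=0 .
\]

\section{Asymptotic Properties}

We write $a_n\gg a_n'$ if $a_n'/a_n\to0$. Fix $f_0,I_0>0$. An error is \emph{smooth} if it has an absolutely continuous density $f$ with $f(0)\ge f_0$ and Fisher information $\int f'^2/f\le I_0$. Normal, Laplace and $t$ errors are smooth. A subgroup is \emph{regular} if it is a singleton, or if its errors are smooth and one of the following holds:
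\begin{itemize}
\item the errors in the subgroup are identically distributed;
\item $\rho$ is even and each error in the subgroup is symmetric.
\end{itemize}
The error laws may differ between subgroups. The remaining subgroups are \emph{exceptional}. Let $K_*$ be their number and put
\[
d_n=1+q+K_* .
\]
For $u\in\R^n$, let $\bar u$ be $u$ centered within subgroups, and let
\[
D(u)=\sum_{k=1}^K\min_{a\in\R}\sum_{i\in G_k}\min\{(u_i-a)^2,1\}\le\|\bar u\|^2 .
\]
We use the following assumptions, in which all constants are positive and fixed.

\begin{enumerate}[({A}1)]
\item $|x_{ij}|\le M$ and $d_n=o(n)$. For some $r_n\gg\sqrt{d_n/n}$ and all $\|\delta\|\le r_n$,
\[
D(X_A\delta)\ge C_1n\|\delta\|^2,\qquad \|\overline{X_A\delta}\|^2\le C_2n\|\delta\|^2 .
\]
\item $P(|\psi(\eps_i+t)|>x)\le2\exp(-c_1x^2)$ for all $x>0$ and $|t|\le c_0$.
\item $\E\psi(\eps_i)=0$, and for $-c_0\le t'<t\le c_0$,
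\[
c_2(t-t')\le\E\psi(\eps_i+t)-\E\psi(\eps_i+t')\le C_3(t-t').
\]
\end{enumerate}

The inequalities in (A1) concern only variation within subgroups. For a bounded design they hold if $qd_n=o(n)$ and the eigenvalues of the within-subgroup Gram matrix of $X_A$ are of order $n$. For random sign designs they hold with high probability for every $q=o(n)$, provided that $n-K\ge cn$ (Section S6). Assumption (A2) is Assumption (A4) of Cheng and Feng (2020), and it is automatic when $\psi$ is bounded. Assumption (A3) replaces their continuity assumption (A5) and is not implied by it. For the $L_1$ loss it asks for median zero and densities bounded above and below near zero.

Some condition like the lower bound in (A3) is unavoidable. Take the $L_1$ loss, $K=p=q=\beta_0=1$, balanced $x_i=\pm1$ with $n/2$ odd, $\lambda_1=\lambda_2=n^{-1/4}$, and errors uniform on $[-2,-1]\cup[1,2]$. The conditions of Cheng and Feng hold. With probability $1/4$ the median error is negative where $x_i=1$ and positive where $x_i=-1$, and then $\tilde\beta$ is nonzero and $O_p(n^{-1/2})$. There the penalty has slope of order $\lambda_2$ and the loss has slope $O(1/n)$, so the oracle estimator is not a local minimizer.

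Our first result says that regular subgroups do not affect the rates of the oracle estimator and its score, however many of them there are.

\begin{thm}\label{t1}
Under (A1)--(A3), $\|\tilde\beta-\beta_0\|=O_p(\sqrt{d_n/n})$. Moreover, there is a constant $C_*$ such that every oracle score satisfies
\[
\max_{j\le p}|X_j^T\tilde s|\le C_*\sqrt{n\log p}+O_p(\sqrt{nd_n}).
\]
\end{thm}

Let $b_n=\min_{k\ne l}|\alpha_{0,k}-\alpha_{0,l}|$, $m_{\min}=\min_km_k$ and $m_*=\min\{m_k:m_k\ge2\}$. Define
\[
\tau_n=\begin{cases}\sqrt{\log n}&\text{if }qd_n=o(n)\text{ and }m_*\gg\log n,\\ \log n&\text{if only }qd_n=o(n),\\ d_n+\log n&\text{otherwise.}\end{cases}
\]
The main result is the following.

\begin{thm}\label{t2}
Suppose that (A1)--(A3) and the following conditions hold.
\begin{enumerate}[(i)]
\item $\lambda_2\gg\sqrt{d_n/n}$, $\lambda_2\ge2C_*\sqrt{(\log p)/n}$ and $\min_{j\in A}|\beta_{0,j}|\ge2\gamma\lambda_2$.
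\item Either $nm_*\lambda_1\gg\tau_n$, or $\psi$ is bounded and $nm_*\lambda_1>\sup\psi-\inf\psi$.
\item At least one of the following holds:
\begin{enumerate}[(a)]
\item $m_{\min}\gg\log(2K)$, $b_n\ge2\gamma\lambda_1$ and $b_n\gg\sqrt{\log(2K)/m_{\min}}+\sqrt{qd_n/n}$;
\item all errors are smooth and $\lambda_1K^{3/2}n^{1/2}\to0$;
\item all errors are smooth, $\max_i\E|\eps_i|^3=O(1)$ and $b_n\gg\lambda_1(K+\sqrt{Kqd_n})$.
\end{enumerate}
\end{enumerate}
Then, with probability tending to one, $(\tilde\mu,\tilde\beta)$ is a local minimizer of \eqref{obj} whose subgroups are exactly $G_1,\dots,G_K$ and whose support is exactly $A$.
\end{thm}

Given (A3), this contains Theorem 2 of Cheng and Feng (2020), even if every subgroup is exceptional. Their lower bound on the eigenvalues of $(Z,X_A)^T(Z,X_A)/n$ gives $m_{\min}\ge cn$, so $K$ is bounded, $qd_n=o(n)$ and (A1) holds. Their rate conditions then imply (i), (ii) with $\tau_n=\sqrt{\log n}$, and (iii)(a). If all subgroups are regular, condition (i) does not involve $K$ at all. It is the same for one subgroup as for $n/2$ pairs.

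To interpret (iii), take subgroups of equal size, smooth errors with bounded third moments, and a bounded $\psi$. Then (ii) allows $\lambda_1\asymp K/n^2$. Condition (b) becomes $K=o(n^{3/5})$, with no requirement on $b_n$. If $qd_n=O(K)$, condition (c) becomes $b_n\gg(K/n)^2$, whereas the standard error of an intercept is of order $(K/n)^{1/2}$. The next theorem shows that these thresholds and the rate for $\lambda_2$ are sharp.

\begin{thm}\label{t3}
\begin{enumerate}[(i)]
\item Let $\rho(t)=|t|$, let $n$ be even, $K\ge2$ and $p>q$, and let $q+1$ be a power of two. Suppose that $K+q\to\infty$, $(q+1)(K+q)=o(n)$ and $\log p=o(n)$. There are $c>0$ and models satisfying (A1)--(A3) with $K_*=K$ for which the following holds, whatever $\alpha_0$ and $\beta_{0,A}$ are. With probability tending to one, no solution of \eqref{orc} is a local minimizer of \eqref{obj} for any $\lambda_1>0$ and any $\lambda_2\le c\sqrt{(d_n+\log p)/n}$.
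\item Let $\rho(t)=\sqrt{1+t^2}-1$. Take standard normal errors, no covariates, subgroups of equal size $n/K\ge2$, and $\alpha_{0,k}=kb_n$. If $K\gg n^{3/5}$ and $b_n=o(K^2/n^2)$, then with probability tending to one there is no $\lambda_1>0$ for which the oracle estimator is a local minimizer of \eqref{obj}.
\end{enumerate}
\end{thm}

\section{Conclusion}

The oracle property of penalized M-regression does not require consistent estimation of the subgroup intercepts. Variable selection pays only for exceptional subgroups, and in the worst case each of them costs as much as one active covariate.

Like the theorem it improves, Theorem~\ref{t2} concerns local optimality. It does not say that an algorithm finds the oracle estimator. Stokell, Shah and Tibshirani (2021) note that local results can hold at separations where no estimator recovers the partition, and condition (iii)(b) is an extreme case of this. Also, Theorem~\ref{t3}(i) uses exceptional subgroups. We do not claim that the term $q$ in the condition on $\lambda_2$ is necessary when all subgroups are regular.

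\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}

The positive constants $c,C$ may change from line to line. They depend only on $\rho$, $\gamma$, $f_0$, $I_0$ and the constants in the assumptions, and never on subgroup sizes. We assume $M\ge1$, write $d=d_n$, and use Hoeffding's inequality for independent sub-Gaussian variables without comment.

A smooth density satisfies $\|(\sqrt f)'\|_2^2\le I_0/4$, so $|\sqrt{f(x)}-\sqrt{f(0)}|\le\sqrt{I_0|x|}/2$. Fix $0<h<\min(c_0,1)/8$ such that every smooth density is at least $f_0/4$ on $[-8h,8h]$. Squared Hellinger distance is subadditive over products. Hence, if $\eps$ has independent smooth coordinates and $f_u$ is the density of $\eps-u$, then
\begin{equation}\label{hel}
\|\sqrt{f_u}-\sqrt{f_{u'}}\|_2\le\tfrac12\sqrt{I_0}\,\|u-u'\|.
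\end{equation}

We also use the inequality of \v Sid\'ak (1967): for centered jointly Gaussian $Y_0,\dots,Y_N$,
\begin{equation}\label{sid}
P(|Y_i|\le t_i,\ 0\le i\le N)\ge P(|Y_0|\le t_0)\,P(|Y_i|\le t_i,\ 1\le i\le N).
\end{equation}

\section{The profile loss of one subgroup}

In this section vectors are indexed by a single subgroup of size $m$, and $D$ is the corresponding summand. Define the convex function
\[
L(v)=\min_a\sum_{i=1}^m\rho(v_i-a).
\]
For any minimizer $a$, $\partial L(v)$ consists of the vectors $s$ with $s_i\in\partial\rho(v_i-a)$ and $\sum_is_i=0$. Let $s(v)$ be its element of smallest norm, and let $a^*(v)$ be the largest absolute value of a minimizer. Put
\[
B(u)=L(\eps-u)-L(\eps)+\ip{s(\eps)}{u}.
\]
This function is convex, does not change when a constant is added to $u$, and satisfies
\begin{equation}\label{Bup}
0\le B(u)\le\ip{s(\eps)-s(\eps-u)}{u}.
\end{equation}

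If some minimizer exceeds $t$, then $\sum_i\psi(v_i-t)\ge0$. For $v=\eps-u$ with $\|u\|_\infty\le h$ and $0<t\le h$, this sum has mean at most $-c_2mt+C_3\sqrt m\|u\|$. The other side is similar. With $C_0=2C_3/c_2$ we obtain
\begin{equation}\label{loc}
P\{a^*(\eps-u)>t\}\le2e^{-cmt^2},\qquad C_0\|u\|/\sqrt m\le t\le h .
\end{equation}

For $m=1$ the functions $s$, $B$ and $D$ vanish, so from now on $m\ge2$. Let $s\in\partial L(v)$, and suppose that $\rho$ is differentiable at every $v_i+t$. By monotonicity, the numbers $s_i-\psi(v_i+t)$ have a common sign. Their sum is $-\sum_i\psi(v_i+t)$. Therefore
\begin{gather}
\sum_i|s_i-\psi(v_i+t)|=\Big|\sum_i\psi(v_i+t)\Big|,\label{F1}\\
s_i\text{ lies between }\psi(v_i+t)\text{ and }-\sum_{j\ne i}\psi(v_j+t).\label{F2}
\end{gather}
For a given $v$, differentiability fails for only countably many $t$. For a given $|t|<c_0$, it holds almost surely at $\eps_i+t$, by the continuity in (A3).

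Let $S_i$ be the largest of $|\psi(\eps_i\pm4h)|$, $-\sum_{j\ne i}\psi(\eps_j+h)$ and $\sum_{j\ne i}\psi(\eps_j-h)$. Apply \eqref{F2} with some $t\in(2h,3h)$ and some $t\in(-3h,-2h)$. This gives
\begin{equation}\label{env}
|s_i|\le S_i\quad\text{whenever }s\in\partial L(v)\text{ and }\|v-\eps\|_\infty\le h .
\end{equation}
The last two terms in $S_i$ have means at most $-c(m-1)$ and sub-Gaussian variance proxies at most $C(m-1)$. Hence
\begin{equation}\label{Stail}
P(S_i>x)\le4e^{-cx^2}+2e^{-c(x+m)} .
\end{equation}

\begin{lem}\label{l1}
Let $\|u\|_\infty\le h$ and $w\in\R^m$. In every subgroup,
\[
\E\ip{w}{s(\eps-u)}^2\le C\|w\|^2(1+\|u\|^2),\qquad \E B(u)\le C(1+\|u\|^2).
\]
In a regular subgroup, $|\E\ip{w}{s(\eps-u)}|\le C\|w\|\|u\|$ and $\E B(u)\le C\|u\|^2$.
\end{lem}

\begin{proof}
Put $v=\eps-u$, $s=s(v)$ and $\sigma=C_0(1+\|u\|)/\sqrt m$. By \eqref{env} and \eqref{Stail}, $\E\|s\|^4\le Cm^2$. This proves the first bound if $\sigma>h$.

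Otherwise let $J=\lfloor h/\sigma\rfloor\ge1$. Fix $t\in(0,h]$. On $\{a^*(v)\le t\}$ we have $\psi(v_i-t)\le s_i\le\psi(v_i+t)$ almost surely, so
\[
|\ip ws|\le Y_t:=\Big|\sum_iw_i\psi(v_i)\Big|+\sum_i|w_i|\{\psi(v_i+t)-\psi(v_i-t)\}.
\]
Bounding the centered sums by (A2) and their means by (A3) gives
\[
(\E Y_t^4)^{1/4}\le C\|w\|(1+\|u\|+\sqrt m\,t).
\]
Split according to the position of $a^*(v)$ among $\sigma,2\sigma,\dots,J\sigma$, and note that $J\sigma\ge h/2$. By the Cauchy--Schwarz inequality and \eqref{loc},
\[
\E\ip ws^2\le C\|w\|^2\Big\{(1+\|u\|)^2\sum_{j=1}^Jj^2e^{-c(j-1)^2}+me^{-cm}\Big\}.
\]
This is the first bound. The second follows from it and \eqref{Bup}.

In a regular subgroup $\E s(\eps)=0$. Indeed, for identically distributed errors the coordinates of $s(\eps)$ are exchangeable and sum to zero, and in the symmetric case $s$ is an odd function. For $\|u\|\ge1$ the third bound follows from the first. For $\|u\|\le1$, the Cauchy--Schwarz inequality and \eqref{hel} give
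\[
|\E\ip w{s(\eps-u)}-\E\ip w{s(\eps)}|\le C\|u\|\big\{\E\ip w{s(\eps-u)}^2+\E\ip w{s(\eps)}^2\big\}^{1/2}\le C\|u\|\|w\| .
\]
The last bound again follows from \eqref{Bup}.
\end{proof}

\begin{lem}\label{l2}
In every subgroup, $\E e^{-B(u)}\le5e^{-cD(u)}$ for all $u\in\R^m$.
\end{lem}

\begin{proof}
Let $\hat a$ be a minimizer at $v=\eps$, and put $r_i=\eps_i-\hat a$ and $s=s(\eps)$. Since $\sum_is_i=0$,
\[
B(u)=\min_a\sum_ig_i(u_i-a),\qquad g_i(t)=\int_0^t\{s_i-\psi(r_i-x)\}\,dx .
\]
Each $g_i$ is convex and nonnegative and vanishes at zero.

Shift $u$ so that zero is a median of its coordinates, and let $w$ be $u$ clipped to $[-h,h]$. Put $N=\|w\|^2\ge h^2D(u)$ and $\sigma=\sqrt{N/m}\le h$. We may assume that $N>0$ and that the positive coordinates of $w$ contribute at least $N/2$, the other case being its mirror image. Treating $a\le\sigma/4$ and $a>\sigma/4$ separately gives
\[
B(u)\ge\min\Big\{\sum_{i:\,w_i\ge\sigma/2}g_i(w_i/2),\ \sum_{i:\,u_i\le0}g_i(-\sigma/4)\Big\}.
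\]
Both sums have the form $\sum g_i(t_i)$, with deterministic $t_i$ such that $\sigma/4\le|t_i|\le h$ and $\sum t_i^2\ge N/32$.

By \eqref{loc}, $|\hat a|<\sigma/32$ except with probability $2e^{-cN}$. On this event, keeping only the part of the integral between $t_i/2$ and $t_i$ gives
\[
g_i(t_i)\ge\frac{t_i}{2}\{\psi(\eps_i-t_i/8)-\psi(\eps_i-3t_i/8)\}.
\]
The right sides are independent, with means at least $c_2t_i^2/8$ and sub-Gaussian norms at most $C|t_i|$. Each of their two sums is thus at least $cN$, except with probability $e^{-cN}$. Hence $P\{B(u)<cN\}\le4e^{-cN}$, and the lemma follows.
\end{proof}

Multiplying Lemma~\ref{l2} over all subgroups would cost a factor $5^K$. The next lemma removes this cost for regular subgroups.

\begin{lem}\label{l3}
In a regular subgroup, $\E e^{-B(u)}\le e^{-cD(u)}$ for all $u\in\R^m$.
\end{lem}

\begin{proof}
Steps 1--3 prove the curvature bound
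\begin{equation}\label{curv}
\E B(u)\ge c\|\bar u\|^2\qquad\text{for }\|u\|_\infty\le h/2 .
\end{equation}

\emph{Step 1: smoothing.} By convexity of $\rho$,
\[
\rho(x\vee x'-a\vee a')+\rho(x\wedge x'-a\wedge a')\le\rho(x-a)+\rho(x'-a').
\]
Summing over coordinates and minimizing shows that $L$ is submodular, as in Topkis (1978). Let $\zeta$ have independent coordinates with a common $C^\infty$ density supported in $[-1,1]$. For $0<\eta\le h/2$ put $L_\eta(v)=\E L(v+\eta\zeta)$. This function is smooth, convex and symmetric in its arguments, and $\partial_i\partial_jL_\eta\le0$ for $i\ne j$.

Define $B_\eta$ from $L_\eta$ as $B$ was defined from $L$. As $\eps$ has a density, $L$ is almost surely differentiable at $\eps$, so $B_\eta(u)\to B(u)$ as $\eta\to0$. By \eqref{env} the convergence is dominated by $2\sum_i|u_i|S_i$. Also
\[
\E B_\eta(u)=\int_0^1(1-\theta)\,\E\{u^T\nabla^2L_\eta(\eps-\theta u)u\}\,d\theta .
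\]
It suffices to bound the last expectation below by $c\|\bar u\|^2$, uniformly in $\eta$ and $\theta$.

\emph{Step 2: reduction to diagonal entries.} Let $v=\eps-\theta u$. Each $v_i$ has density at least $f_0/4$ on $[-4h,4h]$. We can therefore generate $v$ by placing each index in a set $U$ independently with probability $\pi_0=hf_0$, drawing $v_i$ uniformly from $[-4h,4h]$ for $i\in U$, and drawing the other coordinates from their residual laws.

The matrix $H=\E\{\nabla^2L_\eta(v)\mid U,v_{U^c}\}$ is positive semidefinite and invariant under permutations of $U$. So the zero-sum vectors supported on $U$ are eigenvectors, with eigenvalue $H_{ii}-H_{ij}\ge H_{ii}$ for distinct $i,j\in U$. The projection of $u$ on this subspace has squared norm $|U|^{-1}\sum_{i<j\in U}(u_i-u_j)^2$. Since $|U|\le m$,
\begin{equation}\label{diag}
\E\{u^T\nabla^2L_\eta(v)u\}\ge\frac{\pi_0^2}{m}\sum_{i<j}(u_i-u_j)^2\,\E\{\partial_i^2L_\eta(v)\mid i,j\in U\}.
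\end{equation}

\emph{Step 3: the diagonal entries.} Let $v^\pm$ be $v$ with its $i$th coordinate replaced by $\pm4h$. Integrating over $v_i$, the conditional expectation in \eqref{diag} equals
\[
(8h)^{-1}\E\{\partial_iL_\eta(v^+)-\partial_iL_\eta(v^-)\mid j\in U\},
\]
and the difference inside is nonnegative. Put $T(t)=\sum_{l\ne i}\psi(v_l+t)$. Apply \eqref{F2} at $v^\pm+\eta\zeta$ with $\mp t\in(3h/2,2h)$, and average over $\zeta$. This gives
\[
\partial_iL_\eta(v^+)\ge\min\{\psi(h),-T(-h)\},\qquad\partial_iL_\eta(v^-)\le\max\{\psi(-h),-T(h)\}.
\]
Let $\kappa=\min\{\psi(h/2),-\psi(-h/2)\}$, which is positive because $\rho$ has a unique minimum. The difference is at least $2\kappa$ on the event $\{T(h)\ge\kappa,\ T(-h)\le-\kappa\}$.

For $l\ne i,j$ we have $\pm\E\psi(v_l\pm h)\ge c_2h/2$, with bounded variances, and the terms with $l=j$ are bounded. By Chebyshev's inequality the event has probability at least $1/2$ once $m$ exceeds a constant $m_0$. For $m\le m_0$ it contains $\{|v_l|\le h/2\text{ for all }l\ne i\}$, whose probability is at least $c^{m_0}$. Thus the conditional expectations in \eqref{diag} are bounded below. Since $m^{-1}\sum_{i<j}(u_i-u_j)^2=\|\bar u\|^2$, we obtain \eqref{curv}.

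\emph{Step 4: the exponential moment.} Let $u$ be centered with $\|u\|\le h/2$. Lemma~\ref{l1} and \eqref{Bup} give $\E B(u)^2\le C\|u\|^2$. For a small constant $\omega\in(0,1)$,
\[
\E e^{-B(u)}\le\E e^{-\omega B(u)}\le1-\omega\E B(u)+\tfrac12\omega^2\E B(u)^2\le e^{-c\|u\|^2}.
\]
For general $u$ we have $B(u)\ge B(t\bar u)$ for $0\le t\le1$. Hence $\E e^{-B(u)}\le e^{-c\min\{D(u),1\}}$. Use this bound when $D(u)$ is below a large constant, and Lemma~\ref{l2} otherwise.
\end{proof}

\section{Proof of Theorem \ref{t1}}

From now on $L$ and $B$ denote the sums over subgroups, $s(v)\in\R^n$ is the concatenation of the subgroup scores, and $s^0=s(\eps)$. By independence and Lemmas~\ref{l1}--\ref{l3},
\begin{align}
\E e^{-B(u)}&\le5^{K_*}e^{-c_3D(u)}&&\text{for all }u,\label{mgf}\\
\E B(u)&\le C(K_*+\|u\|^2)&&\text{for }\|u\|_\infty\le h,\label{mean}
\end{align}
where $c_3>0$ is a constant. Also $\mathrm{Cov}(s^0)\preceq CI$ and $\|\E s^0\|^2\le CK_*$. Since $\E s^0$ is centered within subgroups, (A1) gives
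\begin{equation}\label{lin}
\E\|X_A^Ts^0\|^2\le Cnq+CnK_*\le Cnd .
\end{equation}
The error $\tilde\delta=\tilde\beta_A-\beta_{0,A}$ minimizes the convex function
\[
F(\delta)=L(\eps-X_A\delta)-L(\eps)=B(X_A\delta)-\ip{X_A^Ts^0}{\delta}.
\]

\emph{Step 1: the rate.} Assume $q\ge1$. Let $R\to\infty$ slowly enough that $r=R\sqrt{d/n}\le r_n$, and put $c_4=c_3C_1/32$. We claim that
\begin{equation}\label{sph}
P\Big\{\min_{\|\delta\|=r}B(X_A\delta)\le c_4R^2d\Big\}\to0 .
\end{equation}
The idea is that, by convexity, one bad point creates a bad set of large volume.

Let $\zeta\sim N\{0,h^2I_q/(2M^2n)\}$, and let $\nu$ be its law given $\|X_A\zeta\|_\infty\le h$. By Chebyshev's inequality and \eqref{sid}, this condition has probability at least $\{1-q/(2n)\}^n\ge e^{-q}$. So $\nu$ has density at most $(Cn)^{q/2}$. By \eqref{sid} again, the conditioning does not increase the second moment of any linear form. Hence $\int\|X_A\zeta\|^2d\nu\le q$ and $\int\|\zeta\|^2d\nu\le q/n$.

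By \eqref{mean}, $\int B(X_A\zeta)\,d\nu=O_p(d)$. Markov's inequality shows that, with probability tending to one, the set
\[
\mathcal W=\{\zeta:\|\zeta\|\le r/2,\ B(X_A\zeta)\le c_4R^2d\}
\]
has $\nu(\mathcal W)\ge1/2$, and so has volume at least $\frac12(Cn)^{-q/2}$. Define
\[
\mathcal V=\{\delta:r/4\le\|\delta\|\le r,\ B(X_A\delta)\le c_4R^2d\}.
\]
If the event in \eqref{sph} occurs at a point $\delta$, then $(\delta+\mathcal W)/2\subset\mathcal V$ by convexity. On both events together, $\mathrm{vol}(\mathcal V)\ge2^{-q-1}(Cn)^{-q/2}$.

On the other hand, a ball of radius $r$ has volume at most $(2\pi er^2/q)^{q/2}$. By \eqref{mgf} and (A1),
\[
\E\,\mathrm{vol}(\mathcal V)\le\Big(\frac{2\pi eR^2d}{qn}\Big)^{q/2}5^{K_*}\exp\Big(c_4R^2d-\frac{c_3C_1R^2d}{16}\Big).
\]
Since $(d/q)^q\le e^d$, the ratio of this bound to the preceding one is at most $(CR)^de^{-c_4R^2d}\to0$. Markov's inequality proves \eqref{sph}.

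By \eqref{lin}, the linear term of $F$ is $O_p(Rd)$ uniformly on $\|\delta\|=r$. With probability tending to one, $F$ is therefore positive on this sphere, and then $\|\tilde\delta\|<r$ by convexity. As $R$ may diverge arbitrarily slowly, $\|\tilde\delta\|=O_p(\sqrt{d/n})$. Put $\tilde u=X_A\tilde\delta$ and $\Lambda=L(\eps)-L(\eps-\tilde u)$. Then
\begin{equation}\label{wilks}
0\le\Lambda\le\ip{X_A^Ts^0}{\tilde\delta}=O_p(d),\qquad\|\tilde u\|_\infty=O_p(\sqrt{qd/n}).
\end{equation}
For $q=0$ these statements are trivial.

\emph{Step 2: the score.} We have $\tilde s\in\partial L(\eps-\tilde u)$ and $\ip{\tilde s}{\tilde u}=0$. For every $w\in\R^n$, convexity gives
\begin{equation}\label{key}
\ip{\tilde s}{w}\le L(\eps+w)-L(\eps-\tilde u)\le\ip{s(\eps+w)}{w}+\Lambda .
\end{equation}
Take $w=tx$ with $x=\pm X_j$ and $t=\sqrt{d/n}$. Then $\|w\|_\infty\le h$ for large $n$, and
\[
\ip{\tilde s}{x}\le\sum_kY_k+\Lambda/t,\qquad Y_k=\sum_{i\in G_k}x_is_i(\eps+tx).
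\]
The $Y_k$ are independent. By \eqref{F1} and (A3), $|Y_k|\le Y_k'+Cm_kt$, where
\[
Y_k'=\Big|\sum_{i\in G_k}x_i\chi_i\Big|+M\Big|\sum_{i\in G_k}\chi_i\Big|,\qquad\chi_i=\psi(\eps_i+tx_i)-\E\psi(\eps_i+tx_i).
\]
The sub-Gaussian norm of $Y_k'$ is at most $C\sqrt{m_k}$.

Put $V_k=Y_k$ if $m_kt^2\le1$, and $V_k=Y_k'+Cm_kt$ otherwise. In both cases $Y_k\le V_k$, and $V_k-\E V_k$ has sub-Gaussian norm at most $C\sqrt{m_k}$. In the second case $\E V_k\le Cm_kt$. In the first case, Lemma~\ref{l1} gives $\E V_k\le Cm_kt$ for a regular subgroup and $\E V_k\le C\sqrt{m_k}$ for an exceptional one. Thus
\[
\sum_k\E V_k\le C(nt+\sqrt{nK_*})\le C\sqrt{nd}.
\]
A union bound over the $2p$ choices of $x$ bounds all the sums $\sum_k(V_k-\E V_k)$ by $C_*\sqrt{n\log p}+O_p(\sqrt n)$. Finally $\Lambda/t=O_p(\sqrt{nd})$ by \eqref{wilks}.\qed

\section{Proof of Theorem \ref{t2}}

\emph{Step 1: a sufficient condition.} This step is standard; compare Ma and Huang (2017). Suppose that
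\begin{gather}
\min_{j\in A}|\tilde\beta_j|>\gamma\lambda_2,\qquad\max_{j\notin A}|X_j^T\tilde s|<n\lambda_2,\label{k1}\\
|\tilde s_i-\tilde s_j|<nm_k\lambda_1\quad\text{for all $k$ and all }i,j\in G_k,\label{k2}\\
\min_{k\ne l}|\tilde\alpha_k-\tilde\alpha_l|>\gamma\lambda_1.\label{k3}
\end{gather}
Perturb $(\tilde\mu,\tilde\beta)$ by a small vector $(u,\delta)$. The penalties on active coefficients and on pairs from different subgroups do not change. By convexity, the loss changes by at least
\[
-\frac1n\ip{\tilde s}{u+X\delta}=-\sum_k\sum_{i<j\in G_k}\frac{(\tilde s_i-\tilde s_j)(u_i-u_j)}{nm_k}-\sum_{j\notin A}\frac{X_j^T\tilde s}{n}\,\delta_j .
\]
The remaining penalties increase by $P_{\lambda_1}(u_i-u_j)$ and $P_{\lambda_2}(\delta_j)$. Since $P_\lambda(t)/|t|\to\lambda$ as $t\to0$, they dominate term by term. Thus \eqref{k1}--\eqref{k3} imply the conclusion. By Theorem~\ref{t1} and (i), \eqref{k1} holds with probability tending to one.

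\emph{Step 2: condition \eqref{k2}.} This is immediate in the bounded case of (ii). Otherwise it suffices to prove $\|\tilde s\|_\infty=O_p(\tau_n)$. Singletons have zero score. Over the other subjects, \eqref{Stail} gives $\max_iS_i=O_p(\log n)$, and $\max_iS_i=O_p(\sqrt{\log n})$ if $m_*\gg\log n$. If $qd=o(n)$, then $\|\tilde u\|_\infty\le h$ with probability tending to one, and \eqref{env} gives $|\tilde s_i|\le S_i$. In general, taking $w$ in \eqref{key} to be $\pm h$ times the $i$th unit vector gives $|\tilde s_i|\le S_i+\Lambda/h$.

\emph{Step 3: condition \eqref{k3} under (a).} Let $\xi_k=\tilde\alpha_k-\alpha_{0,k}$, and let $a_k^*$ be $a^*(\eps)$ in $G_k$. The endpoints of the interval of minimizers of $\sum_i\rho(v_i-a)$ are shift equivariant and nondecreasing in each $v_i$. Hence
\begin{equation}\label{xi}
|\xi_k|\le a_k^*+\|\tilde u\|_\infty .
\end{equation}
Under (a), \eqref{loc} and \eqref{wilks} give $\max_k|\xi_k|=o_p(b_n)$, and \eqref{k3} follows.

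\emph{Step 4: anti-concentration, and case (b).} Fix $k\ne l$, put $W=\xi_k-\xi_l$, and let $\mathcal E$ be an event determined by $\tilde\beta$. Adding $t>0$ to all errors in $G_k$ adds $t$ to $W$ and leaves $\tilde\beta$ unchanged, by our rule for selecting the oracle. By \eqref{hel}, this shift changes the square root of the probability of $\{W\ge x+t\}\cap\mathcal E$ by at most $t\sqrt{I_0m_k}/2$. Therefore
\[
P(x\le W<x+t,\ \mathcal E)\le t\sqrt{I_0m_k}\,P(W\ge x,\ \mathcal E)^{1/2}.
\]
In particular $W$ has no atoms. The same bound holds for $-W$. With $\eta=\gamma\lambda_1$ we obtain
\begin{equation}\label{anti}
P(|\tilde\alpha_k-\tilde\alpha_l|\le\eta,\ \mathcal E)\le C\eta\sqrt{m_k}\,P(|W|\ge|\alpha_{0,k}-\alpha_{0,l}|-\eta,\ \mathcal E)^{1/2}.
\end{equation}
Take $\mathcal E$ to be the whole space and bound the last factor by one. Then \eqref{k3} fails with probability at most $C\eta K\sum_k\sqrt{m_k}\le C\eta K^{3/2}n^{1/2}$. This settles (b).

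\emph{Step 5: case (c).} Since $a_k^*\le\max_{i\in G_k}|\eps_i|$, we have $P(a_k^*>x)\le Cm_kx^{-3}$. For $x\ge h$, \eqref{loc} also bounds this probability by $2e^{-cm_k}$. Take the geometric mean of these two bounds with weights $5/6$ and $1/6$, and use \eqref{loc} alone for $x\le h$. This gives
\begin{equation}\label{poly}
P(a_k^*\ge x)\le C(1+\sqrt{m_k}\,x)^{-5/2},\qquad x\ge0 .
\end{equation}
Let $\mathcal E=\{\|\tilde u\|_\infty\le e_n\}$, where $e_n=R\sqrt{qd/n}$ and $R\to\infty$ slowly. Then $P(\mathcal E)\to1$. If $m_l\ge m_k$, \eqref{xi} and \eqref{poly} give
\[
P(|W|\ge x,\ \mathcal E)^{1/2}\le\phi_k(x):=C\{1+\sqrt{m_k}(x-2e_n)_+\}^{-5/4}.
\]
The function $\phi_k$ is nonincreasing, and $\int_0^\infty\phi_k\le C(e_n+m_k^{-1/2})$. On each side of $\alpha_{0,k}$, the $j$th nearest intercept is at distance at least $jb_n$. Also $b_n\ge2\eta$ for large $n$. Summing \eqref{anti} over the pairs with $m_l\ge m_k$, the probability that $\mathcal E$ holds and \eqref{k3} fails is at most
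\[
C\eta\sum_k\sqrt{m_k}\sum_{j\ge1}\phi_k(jb_n/2)\le\frac{C\eta}{b_n}\sum_k(1+\sqrt{m_k}\,e_n)\le\frac{C\eta}{b_n}\big(K+R\sqrt{Kqd}\big).
\]
This tends to zero if $R$ diverges slowly enough.\qed

\section{Proof of Theorem \ref{t3}}

\emph{Part (i).} Split the sample into two even parts of nearly equal size. The first part is $G_1$ and is divided into $q+1$ blocks. The second is divided into $K-1$ blocks, which are $G_2,\dots,G_K$. Within each part, the block sizes are even and differ by at most two. All block sizes diverge.

Take a Hadamard matrix of order $q+1$ whose first column is constant. On the $b$th block of $G_1$, let $x_{A,i}$ be its $b$th row without the first entry. Put $x_{A,i}=0$ outside $G_1$. The columns of $(Z,X_A)$ span exactly the vectors that are constant on blocks. The within-subgroup Gram matrix has eigenvalues of order $n$, so (A1) holds by Section S6.

In each block, half of the errors have the density $f$ that equals $1/2$ on $[0,1]$ and $1/4$ on $[-2,0)$. The other half have density $f(-\,\cdot)$. Then (A2) and (A3) hold and $K_*=K$. Let one inactive column $x$ equal $1$ on the first halves and $-1$ on the second halves.

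Every solution of \eqref{orc} fits a median in each block. Almost surely, $\tilde s_i=1$ for the larger half of the errors in a block, $\tilde s_i=-1$ for the smaller half, and at most one residual per block is zero. Varying one inactive coefficient whose column has entries $\pm1$ shows that local optimality requires
\begin{equation}\label{nec}
|X_j^T\tilde s|\le n\lambda_2+2d .
\end{equation}

Consider a block of size $m$. Let $\hat a$ be the midpoint median of its errors, $T=\sum\sgn(\eps_i)$ and $Y=\sum x_i\tilde s_i$. For $|a|\le1$, the two values of $\E\sgn(\eps_i-a)$ have sum $-3a/2$ and difference $-|a|/2$. Since $\hat a\to0$ in probability, stochastic equicontinuity of the two empirical distribution functions gives
\[
0=T-\tfrac34m\hat a+o_p(\sqrt m),\qquad Y=\sum x_i\sgn(\eps_i)-\tfrac14m|\hat a|+o_p(\sqrt m).
\]
Thus $Y=\sum x_i\sgn(\eps_i)-|T|/3+o_p(\sqrt m)$. By \eqref{F1}, $|Y-\sum x_i\sgn(\eps_i)|\le|T|$, so $\E Y^2\le4m$. By uniform integrability, $\E Y/\sqrt m\to-\frac13\sqrt{2/\pi}$.

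Summing over the independent blocks, $x^T\tilde s$ has mean at most $-c\sqrt{nd}$ and variance at most $4n$. Since $d\to\infty$, we have $|x^T\tilde s|\ge c\sqrt{nd}$ with probability tending to one.

Fill the remaining columns with independent random signs. If $\log p>d$, there are at least $p/2$ of them. Given $\tilde s$, their scores are independent sums of $n$ random signs. As $\log p=o(n)$, the largest exceeds $c\sqrt{n\log p}$ with probability tending to one. By averaging, the same holds for some deterministic choice of the columns. Since $d=o(\sqrt{nd})$, \eqref{nec} proves (i).

\emph{Part (ii).} Let $m=n/K$ and $\eta=1/(2nm)$. The $\tilde\alpha_k$ are independent and almost surely distinct. Suppose that the oracle estimator is a local minimizer for some $\lambda_1$.

Then no two $\tilde\alpha_k$ are closer than $\gamma\lambda_1$. Otherwise take the largest intercept that has such a neighbor. All its close neighbors lie below it. Lowering it by $t$ changes the loss by $o(t)$ and reduces the penalty by a positive multiple of $t$, a contradiction.

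The penalties between subgroups are therefore at their maximum. Varying a single $\mu_i$ now gives $|\tilde s_i|\le nm\lambda_1$. With probability tending to one, some subgroup has two errors that differ by at least $2$. Then $\|\tilde s\|_\infty\ge\psi(1)>1/2$, and so $\gamma\lambda_1>\eta$. It remains to show that, with probability tending to one, two oracle intercepts are within $\eta$ of each other.

The variable $\xi_k$ is the mean error in $G_k$ plus a function of the centered errors. These two terms are independent, and the second is $O_p(m^{-1/2})$ uniformly in $m$, by \eqref{poly}. Hence $\xi_k$ has density at least $c\sqrt m$ on $[-m^{-1/2},m^{-1/2}]$. Put
\[
J=\big\lfloor\min\{(b_n\sqrt m)^{-1},(\eta\sqrt m)^{-1/2}\}\big\rfloor .
\]
The assumptions give $K\eta/b_n\to\infty$, $K^2\eta\sqrt m\to\infty$ and $J\to\infty$. In particular $J\le K$ for large $n$.

Form $\lfloor K/J\rfloor$ disjoint runs of $J$ consecutive subgroups. The true intercepts of a run lie in an interval of length $m^{-1/2}$. The law of each of its oracle intercepts has a uniform component of weight $c$ on that interval. With probability at least $1/2$, the number $N$ of intercepts drawn from this component is at least $cJ$. Given $N$, they are all more than $\eta$ apart with probability
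\[
\{1-(N-1)\eta\sqrt m\}_+^N\le\exp\{-N(N-1)\eta\sqrt m\}.
\]
Since $J^2\eta\sqrt m\le1$, each run contains a close pair with probability at least $cJ^2\eta\sqrt m$. The probability that no run does is at most
\[
\exp(-cKJ\eta\sqrt m)\le\exp\big[-c\min\{K\eta/b_n,\ (K^2\eta\sqrt m)^{1/2}\}\big],
\]
which tends to zero.\qed

\section{Designs satisfying (A1)}

If $\|\delta\|\le1/(2M\sqrt q)$, then $\|X_A\delta\|_\infty\le1/2$ and $D(X_A\delta)=\|\overline{X_A\delta}\|^2$. When $qd_n=o(n)$, this radius is an admissible $r_n$, so eigenvalue bounds on the within-subgroup Gram matrix suffice. They follow from eigenvalue bounds on the Gram matrix of $(Z,X_A)$, because $\|\overline{X_A\delta}\|=\min_a\|Za+X_A\delta\|$.

Now let $X_A$ have independent random sign entries, with $d_n=o(n)$ and $n-K\ge cn$. The upper bound in (A1) holds because the operator norm of $X_A$ is at most $C\sqrt n$ with probability tending to one. Choose at least $(n-K)/2$ disjoint pairs, each inside a subgroup. By the Paley--Zygmund inequality, each pair satisfies $|(x_{A,i}-x_{A,j})^T\delta|\ge\|\delta\|$ with probability at least $1/12$. As $\delta$ varies, these events form a class of VC dimension $O(q)=o(n)$. So, with probability tending to one, for every $\delta$ the inequality holds for a fraction at least $1/24$ of the pairs. If $\|\delta\|\le1$, each such pair contributes at least $\|\delta\|^2/4$ to $D(X_A\delta)$. This gives (A1) with $r_n=1$.

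\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Cheng, C. and Feng, X. (2020). Parallel subgroup analysis of high-dimensional data via M-regression. arXiv:2005.00248.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.

Graham, B. S., Hahn, J. and Powell, J. L. (2009). The incidental parameter problem in a non-differentiable panel data model. \emph{Economics Letters} 105, 181--182.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.

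Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. \emph{J. R. Stat. Soc. B} 83, 579--611.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 305--321.

Xu, Z., Li, D. and Zheng, Z. (2026). Robust subgroup analysis for heterogeneous censored data. arXiv:2607.11389.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.

Zhang, Y., Wang, H. J. and Zhu, Z. (2019). Robust subgroup identification. \emph{Statistica Sinica} 29, 1873--1889.
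\endgroup

\end{document}
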